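# A Short Proof of the Integer Programming and Multicover Characterizations of Minimal Actuator Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta and Joseph showed that choosing the fewest columns of a given input matrix that make a linear system controllable is a binary linear program. Under a full spark assumption and with bounded geometric multiplicities, they showed that it is an NP-complete set multicover problem. We give a short proof of these results, with NP-completeness understood for the decision version on rational data. The proof does not use the hardness of minimal controllability, and it needs the Jordan form only to match notation. Hardness follows by writing the covering instance into the input matrix of a diagonal system. Membership in NP takes one rational rank computation. We also recover the fault-tolerant multicover theorem under the full spark assumption. The original fault-tolerant integer program can fail without that assumption, and we replace it with one that is valid for every controllable system.

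## I. Introduction

When the available actuators of a linear system are fixed in advance, the designer only decides which of them to install. Ballotta and Joseph [1] characterized the smallest selections that ensure controllability in terms of integer programming and covering. This note shortens the route to their characterization.

*Related work:* Olshevsky [2] proved that it is NP-hard to minimize the number of directly actuated states. Since the candidate actuators are then coordinate vectors, the combinatorial instance must be stored in the eigenvectors of the state matrix. His proof pads an incidence matrix to an invertible one and conjugates a diagonal matrix by it. It then removes the auxiliary coordinates by an exchange argument and passes from input vectors to diagonal input matrices. Pequito *et al.* [3] related this problem and its robust variant to set multicover, for distinct eigenvalues and a given eigenbasis. They also noted that a proposed input matrix can be checked efficiently.

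The proof in [1] allows repeated eigenvalues and a given input matrix. It computes block ranks in Jordan coordinates and imports hardness from [2]. Membership in NP comes from a reduction to set multicover, with eigenvalues computed to machine precision.

The ingredients used here are known. The eigenbasis form of the Popov–Belevitch–Hautus (PBH) test appears in Zhou [4] and in Zhang and Zhou [5, Lemma 1]. Pequito, Kar, and Aguiar [6] proved that selecting among given inputs is NP-hard for *structural* controllability, and our instance with unit demands should be seen as a numerical counterpart of their set cover encoding. Vandermonde matrices are the standard full spark frames [7]. The integer program of Theorem 1 is that of [1].

*Contribution:* We prove the main result of [1], its Theorems 1 and 2, with three simplifications.

1. One null-space identity, valid for any eigenbasis, replaces the block computation in Jordan coordinates.
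2. The reduction of [2] is no longer needed. The input matrix is part of the instance, so it can hold the incidence matrix itself. Feasible selections are then exactly the covers, with no padding, inversion, or exchange argument.
3. Membership in NP uses no eigenvalues, no full spark assumption, and no bound on multiplicities.

The second is the main saving. It does not reprove the result of [2] for the identity input matrix, which the theorems of [1] do not require. The only outside facts needed for these theorems, beyond elementary linear algebra, are that set cover is NP-complete [8] and that the rank of a rational matrix is computable in polynomial time [9].

*Paper organization:* Section II states the nominal results, Section III treats actuator faults, and Section IV concludes. The proof of the main result consists of identity (2) and Appendices I and II. The remaining appendices concern faults and exact computation.

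## II. Minimal Actuator Selection

Consider a discrete-time or continuous-time linear system with matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$, with geometric multiplicities $g_1,\dots,g_p$. Eigenvectors and ranks are taken over $\mathbb C$, and a subscript $S\subseteq[m]$ selects columns. As in [1], controllability is expressed by the PBH test, and the problem is

$$
\min_{S\subseteq[m]}|S|\quad\text{s.t.}\quad \operatorname{rk}\begin{bmatrix}A-\lambda_iI& B_S\end{bmatrix}=n\quad\forall i\in[p]. \tag{1}
$$

We call $S$ *feasible* if it satisfies these constraints. The decision version takes rational $A,B$ and an integer $k$, and asks for a feasible $S$ with $|S|\le k$.

Let the rows of $V_i\in\mathbb C^{g_i\times n}$ be any basis of the left eigenspace of $\lambda_i$, and put $M_i=V_iB$. The row vectors annihilating $A-\lambda_iI$ are the vectors $cV_i$. Such a vector also annihilates $B_S$ exactly when $cM_{i,S}=0$. Comparing the dimensions of the two left null spaces gives

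$$
n-\operatorname{rk}\begin{bmatrix}A-\lambda_iI& B_S\end{bmatrix}=g_i-\operatorname{rk}M_{i,S}. \tag{2}
$$

In particular, we recover the criterion of [4], [5]:

$$
S\text{ is feasible}\iff\text{the columns of }M_{i,S}\text{ span }\mathbb C^{g_i}\text{ for every }i. \tag{3}
$$

Call a $g_i$-element subset of $[m]$ an *$i$-basis* if it indexes independent columns of $M_i$. Let the rows of $W^{(i)}\in\{0,1\}^{\alpha_i\times m}$ be the indicator vectors of all $i$-bases. Changing $V_i$ multiplies $M_i$ on the left by an invertible matrix, so it changes neither the $i$-bases nor the set of zero columns. Appendix I checks that $W^{(i)}$ is the matrix produced by Algorithm 1 of [1].

**Theorem 1** ([1, Theorem 1]). *For every system $(A,B)$, problem (1) is equivalent to*

$$
\begin{aligned}
\min_{y\in\{0,1\}^m,\ d^{(i)}\in\{0,1\}^{\alpha_i}}\quad&\mathbf 1^{\mathsf T}y\\
\text{s.t.}\quad&W^{(i)}y\ge (W^{(i)}\mathbf 1)\odot d^{(i)},\qquad \mathbf 1^{\mathsf T}d^{(i)}\ge1\qquad\forall i\in[p],
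\end{aligned} \tag{4}
$$

*where $\odot$ is the entrywise product. Precisely, $y$ extends to a feasible point of (4) if and only if $\operatorname{supp}y$ is feasible for (1).*

*Proof.* See Appendix I. ∎

Under the following assumption of [1], spanning becomes a matter of counting.

**Definition 1** (Full spark system). Let $T_i\subseteq[m]$ index the nonzero columns of $M_i$. The system is *full spark* if, for each $i$, every $g_i$-element subset of $T_i$ is an $i$-basis.

For sets $T_i\subseteq[m]$ and positive integers $g_i$, the *set multicover* problem is

$$
\min_{S\subseteq[m]}|S|\quad\text{s.t.}\quad|S\cap T_i|\ge g_i\quad\forall i\in[p]. \tag{5}
$$

In words, index $j$ covers the elements $i$ with $j\in T_i$ and may be chosen at most once, while element $i$ must be covered $g_i$ times. Set cover is the case $g_i\equiv1$.

**Theorem 2** (Contains [1, Theorem 2]).

*(a) For a full spark system, problems (1) and (5) have the same feasible sets.*

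*(b) Every instance of (5) with $1\le g_i\le|T_i|$ arises in this way from an integer full spark system with diagonal $A$, constructible in polynomial time.*

*(c) The decision version of (1) is in NP for all rational systems. For every fixed $G\ge1$, it is NP-complete on rational full spark systems with $\max_i g_i\le G$.*

*Proof.* See Appendix II. ∎

Part (b) excludes only instances that are plainly infeasible. In the other direction, Appendix V computes $g_i$ and $T_i$ exactly from rational $(A,B)$ in polynomial time. It also tests the hypotheses of (c) in polynomial time, so it does not matter whether they are promised or must be checked.

**Corollary 3** ([1, Corollary 3]). *On systems with $g_i\equiv1$, problem (1) is a set cover problem, and its decision version on rational data is NP-complete.*

*Proof.* A nonzero scalar spans $\mathbb C$, so these systems are full spark. Apply Theorem 2 with $G=1$. ∎

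## III. Robust Minimal Actuator Selection

For an integer $f\ge0$, call $S$ *$f$-robust* if $S\setminus F$ is feasible for every $F\subseteq S$ with $|F|\le f$. The robust problem asks for a smallest $f$-robust set. Covering constraints handle faults directly: for any set $T$ and integer $b\ge1$,

$$
|(S\setminus F)\cap T|\ge b\ \text{ for all such }F\iff|S\cap T|\ge b+f. \tag{6}
$$

Indeed, the worst $F$ deletes $\min\{f,|S\cap T|\}$ elements of $S\cap T$.

For general systems, [1, Theorem 4] uses program (4) with rows that encode full spark sets of $\min\{g_i+f,m\}$ columns of $M_i$. That statement needs correction. Take $f=1$ and

$$
A=I_2,\qquad B=\begin{bmatrix}1&1&0&0\\0&0&1&1\end{bmatrix}.
$$

The set of all four actuators is $1$-robust. However, any three columns include two equal ones, so no triple is full spark and the proposed program is infeasible. Deleting the last column gives a system with $g_1+f\le m$ and no $1$-robust set, so the feasibility criterion of [1, Corollary 5] also fails. The following covering program replaces both.

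**Theorem 4.** *Let $(A,B)$ be controllable. For each $i$ and each choice of $g_i-1$ independent columns of $M_i$, form the set of indices of the columns of $M_i$ outside their span. Let $\mathcal C$ be the resulting family, which has at most $\sum_i\binom m{g_i-1}$ members. For every $f\ge0$, the $f$-robust sets are exactly the supports of the vectors $y\in\{0,1\}^m$ satisfying*

$$
\sum_{j\in C}y_j\ge f+1\qquad\forall C\in\mathcal C. \tag{7}
$$

*In particular, an $f$-robust set exists if and only if every $C\in\mathcal C$ has more than $f$ elements.*

*Proof.* See Appendix III. ∎

This applies the classical fact that a set spans a matroid if and only if it meets every cocircuit [10]. Zhang, Xia, and Liu [11] enumerate the complementary sets to measure the robustness of a given sensor configuration. For full spark systems, one constraint per eigenvalue suffices.

**Theorem 5** (Contains [1, Theorem 6]). *For a full spark system, $S$ is $f$-robust if and only if $|S\cap T_i|\ge g_i+f$ for all $i$. For every fixed $G\ge1$, the robust decision problem is NP-complete on rational full spark systems with $g_i\le G$ and $|T_i|\ge g_i+f$ for all $i$. This holds for each fixed $f\ge0$, and also when $f$ is part of the input.*

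*Proof.* See Appendix IV. ∎

## IV. Conclusion

The integer program of [1] and, for full spark systems, its multicover form both restate the spanning condition (3). Diagonal systems already realize every feasible multicover instance, so hardness needs no earlier result on minimal controllability. In covering form, tolerating $f$ faults raises each demand by $f$.

## Appendix I. Proof of Theorem 1

Let $S=\operatorname{supp}y$. Row $r$ of the first constraint in (4) is vacuous when $d^{(i)}_r=0$. When $d^{(i)}_r=1$, it says that $S$ contains the $r$th $i$-basis. Hence an admissible $d^{(i)}$ exists exactly when $S$ contains an $i$-basis, that is, when the columns of $M_{i,S}$ span $\mathbb C^{g_i}$. The theorem follows from (3) and $\mathbf 1^{\mathsf T}y=|S|$. ∎

*Agreement with the notation of [1]:* Algorithm 1 of [1] takes a Jordan decomposition $A=PJP^{-1}$ and works with the rows of $P^{-1}B$ indexed by the $g_i$ zero rows of $J-\lambda_iI$. Since $P^{-1}(A-\lambda_iI)=(J-\lambda_iI)P^{-1}$, the corresponding rows of $P^{-1}$ are $g_i$ independent left eigenvectors. They are therefore one choice of $V_i$, and both $W^{(i)}$ and Definition 1 agree with [1].

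## Appendix II. Proof of Theorem 2

(a) The nonzero columns of $M_{i,S}$ are indexed by $S\cap T_i$. Fewer than $g_i$ of them cannot span $\mathbb C^{g_i}$, and any $g_i$ of them do. Apply (3).

(b) Let $M_i$ have $j$th column $(1,j,\dots,j^{g_i-1})^{\mathsf T}$ if $j\in T_i$, and zero otherwise. Set

$$
A=\operatorname{blkdiag}(1\cdot I_{g_1},\dots,p\cdot I_{g_p}),\qquad B=\begin{bmatrix}M_1\\ \vdots\\ M_p\end{bmatrix}.
$$

The coordinate rows of the $i$th block are a left eigenbasis $V_i$ for the eigenvalue $i$, and $V_iB=M_i$. Any $g_i$ nonzero columns of $M_i$ form an invertible Vandermonde matrix, so the system is full spark. It has $n\le pm$ states and entries at most $\max\{p,m^m\}$, so it can be written down in polynomial time.

(c) *Hardness.* Apply (a) and (b) to set cover, which is NP-complete [8] and in which we may assume that every $T_i$ is nonempty. The system is $A=\operatorname{diag}(1,\dots,p)$, with $B$ the incidence matrix. It is full spark, it has $g_i=1\le G$, and its feasible sets are exactly the covers.

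*Membership.* The certificate is $S$. The verifier checks that $|S|\le k$ and that the Kalman matrix

$$
K=\begin{bmatrix}B_S&AB_S&\cdots&A^{n-1}B_S\end{bmatrix}
$$

has rank $n$. We recall why this is equivalent to feasibility. A left eigenvector annihilating $B_S$ annihilates $K$. Conversely, the left null space of $K$ is $A$-invariant by the Cayley–Hamilton theorem. If it is nonzero, it contains a left eigenvector, which annihilates $B_S$.

Multiplying $A$ and $B$ by a common denominator does not change $\operatorname{rk}K$. If the resulting integer entries are at most $H$ in absolute value, those of $K$ are at most $(nH)^n$. Thus $K$ and its rank are computable in polynomial time [9]. ∎

## Appendix III. Proof of Theorem 4

By (6) with $b=1$, it suffices to show that $S$ is feasible if and only if it meets every member of $\mathcal C$.

If $S$ misses a member built from $M_i$, the columns of $M_{i,S}$ lie in a subspace of dimension $g_i-1$. Then $S$ is infeasible by (3).

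Conversely, suppose that $\operatorname{rk}M_{i,S}<g_i$ for some $i$. Controllability of $(A,B)$ gives $\operatorname{rk}M_i=g_i$. A maximal independent set of columns of $M_{i,S}$ therefore extends to $g_i-1$ independent columns of $M_i$. Their span contains every column of $M_{i,S}$, so $S$ misses the corresponding member of $\mathcal C$.

The last assertion follows by taking $y=\mathbf 1$ in (7). ∎

## Appendix IV. Proof of Theorem 5

The characterization is Theorem 2(a) combined with (6). Since $g_i$ and $T_i$ are computable in polynomial time (Appendix V), it gives membership in NP, even when $f$ is part of the input.

For hardness, take a set cover instance with $p\ge1$ and all $T_i$ nonempty. Add the same $f$ new indices to every $T_i$, and realize the result by Theorem 2(b) with $g_i\equiv1$. This system satisfies the hypotheses.

An original cover together with the $f$ new indices is $f$-robust. Conversely, an $f$-robust set has more than $f$ elements. Deleting $f$ of them, including all the new indices it contains, leaves an original cover. The robust optimum thus exceeds the set cover optimum by exactly $f$. ∎

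## Appendix V. Exact Computation of the Parameters

Let $A,B$ be rational, and write $r_i(S)=\operatorname{rk}\begin{bmatrix}A-\lambda_iI&B_S\end{bmatrix}$. By (2),

$$
g_i=n-r_i(\emptyset),\qquad T_i=\{j:r_i(\{j\})>r_i(\emptyset)\}.
$$

Moreover, the system is full spark exactly when $r_i(S)=n$ for all $i$ and all $g_i$-element sets $S\subseteq T_i$. If $\max_i g_i\le G$, this involves at most $pm^G$ ranks. It remains to compute each $r_i(S)$ in polynomial time.

Factor the characteristic polynomial of $A$ into irreducibles over $\mathbb Q$, which takes polynomial time [12]. Let $q$ be the monic factor with root $\lambda_i$, and let $Q$ be its companion matrix. Then

$$
\operatorname{rk}\begin{bmatrix}A\otimes I-I\otimes Q& B_S\otimes I\end{bmatrix}=r_i(S)\deg q. \tag{8}
$$

To see this, diagonalize $Q$, whose eigenvalues are the distinct roots of $q$. Up to invertible row and column operations, the matrix in (8) becomes the direct sum of the matrices $\begin{bmatrix}A-\lambda I&B_S\end{bmatrix}$ over these roots $\lambda$. The summands have equal rank, because each minor is a rational polynomial in $\lambda$ and so vanishes at all roots of $q$ or at none. The matrix in (8) is rational and of polynomial size, so [9] applies. ∎

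## References

[1] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time-invariant systems," arXiv:2601.08338, 2026.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, pp. 249–258, 2014.

[3] S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, and J. Ramos, "The robust minimal controllability problem," *Automatica*, vol. 82, pp. 261–268, 2017.

[4] T. Zhou, "Minimal inputs/outputs for a networked system," arXiv:1610.00063, 2016.

[5] Y. Zhang and T. Zhou, "Input matrix construction and approximation using a graphic approach," arXiv:1806.03475, 2018.

[6] S. Pequito, S. Kar, and A. P. Aguiar, "On the complexity of the constrained input selection problem for structural linear systems," *Automatica*, vol. 62, 2015; arXiv:1404.0072.

[7] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *J. Fourier Anal. Appl.*, vol. 18, no. 6, pp. 1167–1194, 2012.

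[8] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.

[9] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 241–245, 1967.

[10] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[11] Y. Zhang, Y. Xia, and K. Liu, "Observability robustness under sensor failures: A computational perspective," *IEEE Trans. Autom. Control*, vol. 68, no. 12, pp. 8279–8286, 2023.

[12] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, pp. 515–534, 1982.
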